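# Learning Unseen Labels at the Optimal Rate via Weak Indirect Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Indirect Supervision (WIS) builds a training set from sources that never output the target labels, using a graph of relations between labels. For its label model, the PLRM, Zhang et al. (2022) proved a generalization bound under curvature assumptions on the likelihood. They also gave a graph test that rules out one kind of label swap. These results leave open whether the label graph can guarantee that the model is learnable. We show that it can, once each seen label has a constant number of sources. With seven sources per seen label, almost every parameter is determined by the observed votes if and only if the graph passes their test. The squared parameter error from $m$ unlabeled points is then $O(1/m)$. For convex or well-specified end models, the label model's share of the excess risk falls from $O(\sqrt{\log m/m})$ to $O(1/m)$. Worst-case learning requires a stronger test. With six abstaining sources per seen label, the minimax rate over a box of parameters is $1/m$ if the unseen labels have distinct neighborhoods, and at least $m^{-1/2}$ otherwise. The upper bound rests on a stability inequality whose constant is polynomial for neighborhoods of bounded size.

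## 1 Introduction

Hand annotation is often the most expensive step in building a classifier. Weak Supervision (WS) replaces it with noisy labeling functions and a model that aggregates their votes (Ratner et al., 2016). Zhang et al. (2022) extended this approach to *indirect labeling functions (ILFs)*, whose outputs lie outside the target label space. A user who needs "dog" and "wolf", for instance, may only have sources for "caninae" and "wild animals". Their *probabilistic label relation model (PLRM)* links such *seen* labels to the *unseen* ones through a label graph.

They prove two theorems about this model. The first bounds the squared parameter error by $O(M\log m/m)$ and the excess risk by $\chi+O(H\sqrt{\log m/m})$. Here $m$ is the sample size, $M$ the number of parameters, $H$ a bound on the logits, and $\chi$ the error made in training the end model. Its assumptions force the likelihood to be strongly concave, so identifiability is in effect assumed. The second theorem says that two unseen labels cannot, generically, be exchanged if their relations to the seen labels differ. It compares posteriors conditioned on latent variables, and it does not show that the votes determine the model.

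Two questions follow: (1) *which label graphs allow the unseen labels to be learned from the votes alone?* and (2) *at what rate?* We answer both when each seen label has a fixed number of ILFs. That number does not depend on how many unseen labels there are.

**Summary of Contributions.**

- We remove the logarithm from the generalization bound and find the exact asymptotic constant of the parameter error. For convex or well-specified end models, we improve the second term of the excess risk to $O(1/m)$. Only identifiability and a nonsingular Fisher information are required (Theorem 1).
- We derive these two properties from the label graph. With seven ILFs per seen label, they hold almost everywhere exactly when the test of Zhang et al. is passed (Theorem 2).
- We bound the error of the synthesized labels by an explicit multiple of the Hellinger distance between vote distributions. This holds without genericity and for arbitrary dependence among the latent labels (Theorem 3).
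- We characterize the graphs on which the rate $1/m$ holds uniformly, and show that this rate is optimal (Theorem 4).

## 2 Related Work

Table 1 compares the closest guarantees.

**Table 1.** Guarantees for label models. Rates refer to the excess risk caused by estimating the label model.

| Work | Sources | Identifiability | Rate |
|---|---|---|---|
| Ratner et al. (2019); Fu et al. (2020) | Direct or multi-task | From the source dependency graph | $m^{-1/2}$ |
| Chen et al. (2021) | Direct, binary | From independent triplets | $1/m$ for a well-specified label model |
| Yu et al. (2022) | Sets of classes | Generic, up to label swapping | None |
| Zhang et al. (2022) | Indirect | Assumed | $\sqrt{\log m/m}$ |
| This paper | Indirect | From the label graph, with no swapping | $m^{-1/2}$; $1/m$ if convex or well specified |

**Weak Supervision:** The closest identifiability result is that of Yu et al. (2022). Their sources are independent given the class, whereas a PLRM has a further layer of dependent latent labels. Like them, we follow Allman et al. (2009) in applying Kruskal's theorem and checking ranks at a special parameter value. We then have to separate the two latent layers and name the classes.

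**Latent Class Models:** Xu (2017) and Gu and Dunson (2023) identify models with binary latent attributes under structural constraints. For mixtures of $R$ product distributions, Gordon et al. (2024) use $\zeta^{-O(R)}$ samples, given $2R-1$ variables that each separate all components by $\zeta$. A PLRM has exponentially many components in the number of seen labels, and its sources need not separate them. Our proof of Theorem 3 borrows from Xu and from Gordon et al. the use of products of linear factors to annihilate components. The label graph lets us keep the degree of these products proportional to the neighborhood size.

**Rates of Estimation:** Converting an inverse inequality into a rate is standard for mixtures (Nguyen, 2013), as is the cancellation behind our slow-rate bound (Chen, 1995). Our end-model argument is the usual strong convexity treatment of a nuisance parameter (see Foster and Syrgkanis, 2023).

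## 3 Preliminary: Probabilistic Label Relation Model

**Definitions and notations.** We use the formal model in Appendix B of Zhang et al. (2022). The class $Y$ lies in $\mathcal Y=\{0,1,\dots,k\}$ with $k\ge2$. Classes $1,\dots,k$ are the mutually exclusive unseen labels, and $0$ is their class *unknown*. There are $\hat k$ seen labels, with latent indicators $Z\in\{0,1\}^{\hat k}$.

ILF $j$ maps a data point $X$ to a vote $V_j\in\mathcal O_j$. The set $\mathcal O_j$ has at least two elements, which are seen labels or an abstention. Each seen label belongs to some $\mathcal O_j$.

**Label Graph.** Each ordered pair of labels has a relation $t\in\{e,o,sg,sd\}$: exclusive, overlapping, subsuming or subsumed. The *row* of an unseen label $y$ is the vector $(t_{yl})_l$ of its relations to the seen labels. Put
$$N(y)=\{l:t_{yl}\ne e\},\qquad S(y)=\{l:t_{yl}=sd\},\qquad N(0)=S(0)=\emptyset .$$
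We call $N(y)$ the *neighborhood* of $y$.

As in Zhang et al., the graph is *consistent*, meaning that its relations can be realized by sets. The ILFs are *informative*, meaning that $\mathcal O_j\not\subseteq N(y)$ for all $j$ and $y$. We also assume $N(y)\neq\emptyset$ for $y\ge1$, so that every unseen label is supported by some vote.

**The Model.** Define
$$\phi^e(s,s')=-ss',\quad \phi^o(s,s')=ss',\quad \phi^{sg}(s,s')=-(1-s)s',\quad \phi^{sd}(s,s')=-s(1-s').$$
The PLRM is
$$P_\Theta(y,z,v)\propto\exp\Big(\psi(y,z)+\sum_j\big(\alpha_{yjv_j}+\beta_{jv_j}z_{v_j}\big)\Big),\tag{1}$$
$$\psi(y,z)=\sum_{l<l'}\gamma_{ll'}\,\phi^{t_{ll'}}(z_l,z_{l'})+\sum_{y'\ge1}\sum_l\theta_{y'l}\,\phi^{t_{y'l}}(\mathbb 1\{y=y'\},z_l).$$
An abstention contributes zero, and $\alpha_{yjl}=0$ if $l\notin N(y)$. The free weights form $\Theta=(\alpha,\beta,\gamma,\theta)\in(0,\infty)^M$. We write the exponent in (1) as $\Theta^\top\Phi(y,z,v)$.

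For two laws of $(Y,Z,V)$ with vote marginals $P_V$ and $\tilde P_V$, set
$$\mathrm{Hel}(P,\tilde P)^2=\sum_v\Big(\sqrt{P_V(v)}-\sqrt{\tilde P_V(v)}\Big)^2,\qquad \mathrm{err}(P,\tilde P)^2=\mathbb E_{P}\big\|P(Y=\cdot\mid V)-\tilde P(Y=\cdot\mid V)\big\|_1^2 .$$
The first quantity compares what is observed. The second compares the synthesized labels.

## 4 Generalization Error Bound

**Learning Objective.** Let $K\subset(0,\infty)^M$ be compact and contain the true parameter $\Theta^*$. From $m$ independent unlabeled points, $\hat\Theta$ maximizes $\sum_i\log P_\Theta(V=V^{(i)})$ over $K$. This is the objective of Zhang et al. We analyze its maximizer and make no claim about running time.

**Training an End Model.** The end model applies a softmax to logits $h_W(X)\in\mathbb R^{k+1}$. Let $\ell(W)$ be its cross-entropy risk, minimized at $W^*$. Let $\ell_\Theta(W)$ be its risk when labels are drawn from $P_\Theta(\cdot\mid V)$. We keep the following assumptions of Zhang et al. and drop their two curvature assumptions.

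- **(A1)** $(Y,V)$ has its law under $P_{\Theta^*}$, and $Y\perp X\mid V$.
- **(A2)** $\|h_W\|_\infty\le H$ for all $W$.
- **(A3)** The trained model $\hat W$ satisfies $\mathbb E[\ell_{\hat\Theta}(\hat W)-\inf_W\ell_{\hat\Theta}(W)]\le\chi$.

**Definition 1 (Regularity).** A parameter $\Theta$ is *regular in $K$* if no other point of $K$ gives the same law of $V$, and the Fisher information $I(\Theta)$ of $V$ is nonsingular. It is *regular* if this holds with $(0,\infty)^M$ in place of $K$.

**Theorem 1.** *Assume (A1)–(A3), and let $\varepsilon_m^2=\mathbb E\,\mathrm{err}(P_{\Theta^*},P_{\hat\Theta})^2$.*

*(a) If $\Theta^*$ is regular in $K$, then $\mathbb E\|\hat\Theta-\Theta^*\|^2=O(1/m)$ and $\varepsilon_m^2=O(1/m)$. If $\Theta^*$ is also interior to $K$, then*
$$m\,\mathbb E\|\hat\Theta-\Theta^*\|^2\to\operatorname{tr}I(\Theta^*)^{-1}.$$

*(b) We have $\mathbb E[\ell(\hat W)-\ell(W^*)]\le\chi+2H\varepsilon_m$. If the class of functions $\{h_W\}$ is convex, or one of them yields the true posterior, then*
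$$\mathbb E[\ell(\hat W)-\ell(W^*)]\le2\chi+2(k+1)e^{2H}\varepsilon_m^2 .$$

**Interpreting the Bound.** Zhang et al. use their assumptions to obtain $\mathrm{Cov}_\Theta(\Phi)\succeq2c\,\mathrm{Id}$ and $c$-strong concavity of the expected log-likelihood. The variance of a factor tends to zero as its weight grows, so these assumptions have to be read on a bounded set. On a convex $K$ they imply regularity in $K$, with $\operatorname{tr}I(\Theta^*)^{-1}\le M/c$. Their error of order $M\log m/(c^2m)$ therefore becomes at most $(1+o(1))M/(cm)$ at interior points. The harder task is to establish regularity without assuming curvature, and we turn to it next.

## 5 Distinguishability from Observed Votes

Suppose "caninae" subsumes both "dog" and "wolf", while "wild animals" subsumes "wolf" and only overlaps "dog". The two unseen labels then have different rows but the same neighborhood. We show that such a graph allows the rate $1/m$ at almost every parameter, but not in the worst case.

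**Testable Condition for Almost Every Parameter.** We say that there are *$q$ ILFs per seen label* if each seen label can be assigned $q$ ILFs able to output it, with no ILF assigned twice. These ILFs may have many outputs and need not abstain. Further ILFs are allowed.

**Theorem 2.** *Suppose there are seven ILFs per seen label. Then almost every $\Theta\in(0,\infty)^M$ is regular if and only if the unseen labels have pairwise distinct rows. If their neighborhoods are pairwise distinct, five ILFs per seen label suffice.*

Thus the test of Zhang et al. excludes every competing parameter, using only the law of the votes. Five ILFs per seen label is the number used in their text experiments. Some redundancy is necessary, since the equivalence fails with three (Example 1).

**Detectors.** A *detector* for $l$ is an ILF that outputs $l$ (coded $1$) or abstains (coded $0$), as a keyword rule does. Suppose each seen label $l$ has a block $J_l$ of six detectors. Write $\sigma(u)=1/(1+e^{-u})$.

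**Definition 2 (Detector model).** A *detector model* is a strictly positive law of $(Y,Z,V)$ with the following property. Given $(Y,Z)=(y,z)$, the votes in $\bigcup_lJ_l$ are independent of one another and of the vector of remaining votes, and $j\in J_l$ fires with probability
$$x_j(y,z_l)=\sigma(\alpha_{yjl}+\beta_{jl}z_l),\qquad\text{where }\alpha_{yjl}=0\text{ if }l\notin N(y).$$
It has *margin* $\Delta$ if, for all $l$ and $j\in J_l$, consecutive terms in each of the following chains differ by at least $\Delta$:
$$\tfrac12<\sigma(\beta_{jl})<1,\qquad\qquad \tfrac12<x_j(y,0)<\sigma(\beta_{jl})<x_j(y,1)<1\quad\text{whenever }l\in N(y).$$

A PLRM with these blocks is a detector model. In general, however, the law of $(Y,Z)$ and the behavior of the other ILFs are unrestricted. The order in the second chain says that $\alpha_{yjl}<\beta_{jl}$: a detector responds more to its own label than to a related unseen one.

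Let $d=\max_y|N(y)|$. Let $r\le d+1$ be the largest number of sets in a strictly increasing chain of neighborhoods, counting $N(0)$. Let
$$\rho(P)=\min_{y,\,l,\,\zeta}P\big(Y=y,\ Z_{N(y)\cup\{l\}}=\zeta\big).$$

**Theorem 3.** *Suppose the neighborhoods are pairwise distinct, and let $P,\tilde P$ be detector models with margin $\Delta$. Then, for an absolute constant $C$,*
$$\mathrm{err}(P,\tilde P)\le\Gamma\,\mathrm{Hel}(P,\tilde P),\qquad\Gamma=\big(\rho(P)\,\Delta^d\big)^{-Cr}.$$
*Moreover, $\|\mathbb E_P\Phi-\mathbb E_{\tilde P}\Phi\|_\infty\le\Gamma\,\mathrm{Hel}(P,\tilde P)$.*

For bounded $d$, the constant $\Gamma$ is polynomial in $1/\rho$ and $1/\Delta$. It has no other dependence on the numbers of labels or ILFs, although there are $(k+1)2^{\hat k}$ latent states. The theorem is false with five detectors per label, and false if the order of $\alpha$ and $\beta$ is left free. The exponent of $1/\Delta$ must grow at least linearly in $d$ (Examples 2 and 3).

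**Testable Condition for Every Parameter.** A *box* is a set $K$ given by three nondegenerate compact intervals in $(0,\infty)$. The first is the range of each free $\alpha$. The second lies strictly to its right and is the range of each $\beta$. The third is the range of each $\gamma$ and $\theta$.

All points of a box have a common margin $\Delta>0$. Let $\lambda$ be the least eigenvalue of $\mathrm{Cov}_\Theta(\Phi)$ over $\Theta\in K$. This is the curvature of the fully observed problem, and it is always positive (App. B).

**Theorem 4.** *Suppose each seen label has six detectors, and let $K$ be a box.*

*(a) If the neighborhoods are pairwise distinct, then for every $\Theta^*\in K$ and every $m$,*
$$\varepsilon_m^2\le\frac{C\,\Gamma^2ML}{m},\qquad\mathbb E\|\hat\Theta-\Theta^*\|^2\le\frac{C\,\Gamma^2M^2L}{\lambda^2m}.$$
*Here $C$ is absolute, $\Gamma$ is computed at $P_{\Theta^*}$, and $L=\log(M\Gamma/\lambda)$. For either loss, every estimator based on the votes has worst-case risk $\Omega(1/m)$ over $K$.*

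*(b) If two unseen labels have the same neighborhood, then for either loss every such estimator has worst-case risk $\Omega(m^{-1/2})$ over $K$.*

By Pinsker's inequality, the lower bounds also apply to the excess cross-entropy of a well-specified end model with $X=V$. Part (b) covers the "dog" and "wolf" graph above, which passes the earlier test. On that graph no bound of order $\log m/m$ holds uniformly. Adding the seen label "husky", with its detectors, separates the neighborhoods and restores the rate $1/m$.

## 6 Conclusion

With a constant number of sources per seen label, two conditions on the label graph govern learning in a PLRM. Distinct rows give the rate $1/m$ at almost every parameter, and distinct neighborhoods give it uniformly over a box. We leave open the least number of ILFs in Theorem 2, which lies between four and seven. We also leave open whether fewer than six detectors suffice when the latent law has the form (1), and whether the likelihood can be maximized efficiently.

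---

# Supplementary Materials

Appendix A lists the symbols, and Appendix B records elementary properties of the model. Appendices C and D prove Theorems 2 and 3. Appendix E proves Theorems 1 and 4, and Appendix F gives the examples.

## A Glossary of Symbols

| Symbol | Used for |
|---|---|
| $Y,Z,V$ | Class, latent seen labels, votes ($Y,\bar Y,\hat Y$ in Zhang et al.) |
| $k,\hat k,M,m$ | Numbers of unseen labels, seen labels, parameters, data points |
| $N(y),S(y)$ | Seen labels that are non-exclusive to $y$, and those that subsume $y$ |
| $\alpha,\beta$ | Pseudo accuracy and accuracy weights |
| $\gamma,\theta$ | Label relation weights |
| $d,r$ | Largest neighborhood size, longest chain of neighborhoods |
| $\Delta,\rho$ | Margin, least local latent probability |

## B Details of the PLRM

**Contrast with the unknown class.** For $t=e,o,sg,sd$, the difference $\phi^t(1,s)-\phi^t(0,s)$ equals $-s,\ s,\ s,\ s-1$ respectively. Hence, for $y\ge1$,
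$$\psi(y,z)-\psi(0,z)=\sum_{l\in N(y)}\theta_{yl}z_l-\sum_{l\notin N(y)}\theta_{yl}z_l-\sum_{l\in S(y)}\theta_{yl}.\tag{2}$$
Also, the coefficient of $z_lz_{l'}$ in $\psi(0,z)$ is $\pm\gamma_{ll'}$, with a sign fixed by the graph.

**Rows.** If $y$ subsumes $l$, consistency makes every other unseen label exclusive to $l$. So two unseen labels with the same neighborhood have no relation of type $sg$. The rows are therefore distinct exactly when the pairs $(N(y),S(y))$ are distinct.

**Derivatives.** Each coordinate of $\Phi$ ranges over an interval of length one. Each derivative below is a difference of two means of such a coordinate, so
$$|\partial_i\log P_\Theta(v)|\le1,\qquad|\partial_i\log P_\Theta(y\mid v)|\le1.\tag{3}$$

**Positivity of $\lambda$.** Suppose $\Theta^\top\Phi$ is constant for some $\Theta\in\mathbb R^M$. Taking $z=0$ shows that each vector $\alpha_{yj\cdot}$ is constant on $\mathcal O_j$. It has a zero entry by informativeness, so $\alpha=0$. Taking $z=\mathbf e_l$ then gives $\beta=0$, since $|\mathcal O_j|\ge2$. Thus $\psi$ is constant, and (2) gives $\theta=0$, whence $\gamma=0$. Since every PLRM has full support, $\mathrm{Cov}_\Theta(\Phi)$ is positive definite everywhere. Compactness gives $\lambda>0$.

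## C Proof of Theorem 2

### C.1 Necessary Condition

If two unseen labels have equal rows, exchanging their weights leaves the law of $V$ unchanged, as Zhang et al. observed. For almost every $\Theta$ this produces a different parameter.

### C.2 Sufficient Condition

The *Kruskal rank* of a matrix is the largest $s$ such that every $s$ of its columns are linearly independent. We use the following theorem of Kruskal (1977). Suppose a three-way array is a sum of $R$ rank-one terms, and the Kruskal ranks of its three factor matrices sum to at least $2R+2$. Then every decomposition into $R$ rank-one terms has the same terms.

Assume the rows are distinct. After discarding a null set, we may assume that the coordinates of $\Theta$ are linearly independent over $\mathbb Q$.

Split the ILFs into three groups. Each of $G_1$ and $G_2$ receives three of the ILFs assigned to each seen label, and $G_3$ receives all the others. The law of $(V_{G_1},V_{G_2},V_{G_3})$ is a sum of $R=(k+1)2^{\hat k}$ rank-one terms. Let $U_g$ be the matrix with columns $P_\Theta(V_{G_g}=\cdot\mid y,z)$.

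**Step 1: $U_1$ and $U_2$ have rank $R$ almost everywhere.** Up to column scaling, their entries are monomials in the numbers $e^{\alpha_{yjl}}$ and $e^{\beta_{jl}}$. It suffices to find one choice of real weights that gives rank $R$, because some maximal minor is then a nonzero polynomial.

Let $j_1,j_2,j_3$ be the ILFs in the group that are assigned to $l$. Set all their weights to zero except
$$\beta_{j_1l}=\log2,\qquad\alpha_{yj_2l}=\log2\ \text{ if }l\in N(y),\qquad\alpha_{yj_3l}=\log2\ \text{ if }l\in S(y).$$
Keep the matrix rows in which each ILF outputs either its assigned label or one fixed other value. Column $(y,z)$ becomes $\bigotimes_i(1,2^{\xi_i})$, where $\xi=(z,\mathbb 1_{N(y)},\mathbb 1_{S(y)})$. These binary vectors $\xi$ are distinct by App. B. We therefore have distinct columns of a Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, and they are independent.

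If the neighborhoods are distinct, $j_3$ is not needed. This gives the count $2+2+1=5$, and the remaining steps are unchanged.

**Step 2: $U_3$ has Kruskal rank at least two.** In the space $\prod_j(\mathbb R^{\mathcal O_j}/\mathbb R\mathbf 1)$, define
$$A_y=(\alpha_{yj\cdot})_j,\qquad B_l=(\beta_{jl}\mathbf e_l)_j,$$
where the $j$th component of $B_l$ is zero if $l\notin\mathcal O_j$. Note that $A_0=0$. The law of $V$ given $(y,z)$ determines, and is determined by, the *point* $A_y+\sum_lz_lB_l$.

The vectors $A_1,\dots,A_k,B_1,\dots,B_{\hat k}$ are independent over $\mathbb Q$, even when restricted to $G_3$. To see this, suppose $\sum c_yA_y+\sum c'_lB_l=0$ on $G_3$ with rational coefficients. For each $l$, choose $j\in G_3$ with $l\in\mathcal O_j$, and subtract another entry of the $j$th component from its entry $l$. The result is a vanishing rational combination of distinct coordinates of $\Theta$. In it, $\beta_{jl}$ has coefficient $c'_l$, and $\alpha_{yjl}$ has coefficient $c_y$ whenever $l\in N(y)$. Since the neighborhoods of unseen labels are nonempty, all coefficients vanish.

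The columns of $U_3$ are therefore distinct probability vectors, so no two are proportional.

**Step 3: Separating the latent layers.** Let $\tilde\Theta\in(0,\infty)^M$ give the same law of $V$. By Kruskal's theorem it has the same $R$ distinct points, with the same masses. In particular, each $\tilde A_y$ with $y\ge1$, and each $\tilde B_l$, is a nonzero point of $\Theta$.

Encode a nonnegative integer combination $\sum c_yA_y+\sum c'_lB_l$ by the monomial $\prod s_y^{c_y}\prod u_l^{c'_l}$. This is well defined by Step 2. Equality of the two sets of points reads
$$\Big(1+\sum_{y\ge1}s_y\Big)\prod_l(1+u_l)=\Big(1+\sum_{y\ge1}\tilde s_y\Big)\prod_l(1+\tilde u_l),$$
where $\tilde s_y$ and $\tilde u_l$ are distinct nonconstant monomials.

The left side has degree $\hat k+1$, so every factor on the right is linear. By unique factorization, the factors agree up to order. On each side only the first factor has more than two terms, because $k\ge2$. Hence the $\tilde B_l$ are a permutation of the $B_l$, and $\tilde A_{\pi(y)}=A_y$ for a permutation $\pi$ of $\mathcal Y$ fixing $0$.

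**Step 4: Naming the labels.** At an ILF that outputs $l$, the vector $\tilde B_l$ has its unique maximum at $l$. No $B_{l'}$ with $l'\ne l$ has this property. So $\tilde B_l=B_l$ and $\tilde\beta=\beta$.

The vectors $\alpha_{yj\cdot}$ and $\tilde\alpha_{\pi(y)j\cdot}$ differ by a constant. Both have minimum zero by informativeness, so they are equal. Comparing supports gives $N(\pi(y))=N(y)$.

The masses also agree, so $P_{\tilde\Theta}(\pi(y),z,v)=P_\Theta(y,z,v)$. Thus $\tilde\psi(\pi(y),z)-\psi(y,z)$ is constant. The linear terms of (2) give $\tilde\theta_{\pi(y)l}=\theta_{yl}$, and its constant terms give
$$\sum_{l\in S(\pi(y))}\theta_{yl}=\sum_{l\in S(y)}\theta_{yl}.$$
Rational independence forces $S(\pi(y))=S(y)$. Since the rows are distinct, $\pi$ is the identity. The quadratic terms of $\psi(0,z)$ give $\tilde\gamma=\gamma$. Hence $\tilde\Theta=\Theta$.

**Step 5: Fisher information.** The map from $\Theta$ to the law of $V$ is analytic. Suppose its Jacobian had rank below $M$ everywhere. On the open set where the rank is maximal, the constant rank theorem would give a fiber of positive dimension through every point. This contradicts Step 4. So some $M\times M$ minor is a nonzero analytic function, and it vanishes only on a null set. Off that set, $I(\Theta)$ is nonsingular. ∎

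## D Proof of Theorem 3

### D.1 Simplifying the Notation

Put $\rho=\rho(P)$ and $\Lambda=(\rho\Delta^d)^{-1}$. We write $a\lesssim b$ if $a\le\Lambda^{C}b$ for an absolute constant $C$. Since $\rho\le1/(k+1)$ and $\Delta\le1/8$, each of $k+1$, $2^d$, $\Delta^{-d}$ and $1/\rho$ is at most $\Lambda$.

Let $\nu_y(v)=P(Y=y,V=v)$ and $b_j=\sigma(\beta_{jl})$ for $j\in J_l$. Tildes denote the same objects under $\tilde P$. For $\mathcal U\subseteq\mathcal Y$, set
$$Q=P_V+\tilde P_V,\qquad\|f\|_Q^2=\sum_v\frac{f(v)^2}{Q(v)},\qquad f_{\mathcal U}=\sum_{y\in\mathcal U}(\nu_y-\tilde\nu_y),\qquad\epsilon=\|f_{\mathcal Y}\|_Q .$$
Then $\sum_v|f(v)|\le\sqrt2\|f\|_Q$ and $\epsilon\le\sqrt2\,\mathrm{Hel}(P,\tilde P)$.

Write $\mathbf x_l(y,s)=(x_j(y,s))_{j\in J_l}\in[0,1]^6$. If $l\notin N(y)$, these two points are $\frac12\mathbf 1$ and $\mathbf b_l=(b_j)_{j\in J_l}$.

A *test* is a product $g(v)=\prod_j(v_j-c_j)$ over distinct detectors in the blocks, with $c_j\in[0,1]$. It satisfies $|g|\le1$. Its mean given $(y,z)$ is obtained by replacing each $v_j$ with its firing probability.

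A *chain* is a sequence in $[0,1]^6$ that increases by at least $\Delta$ in every coordinate at each step.

### D.2 Lemmas

**Lemma 1.** *Take two chains of equal length. If every point of the first is within $\eta$ of some point of the second in the sup norm, then corresponding points are within $2\eta/\Delta$.*

*Proof.* This is trivial if $\eta\ge\Delta/2$. Otherwise the matching is strictly increasing, so it pairs corresponding points. ∎

**Lemma 2.** *Let $y\in\mathcal U\subseteq\mathcal Y$ and let $l$ be a seen label. Put $T=N(y)\setminus\{l\}$ and $\mathcal C=\{y'\in\mathcal U:N(y')\supseteq T\}$. Assume that:*

1. *at most one $y'\in\mathcal C$ has $l\in N(y')$;*
2. *if $l\notin N(y)$, then $y$ is the only $y'\in\mathcal C$ with $l\notin N(y')$.*

*Let $\tilde{\mathcal X}=\{\tilde{\mathbf x}_l(y',s'):y'\in\mathcal C,\ s'\in\{0,1\}\}$. Then for $s\in\{0,1\}$,*
$$\min_{q\in\tilde{\mathcal X}}\|\mathbf x_l(y,s)-q\|_\infty\lesssim\|f_{\mathcal U}\|_Q .$$

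*Proof.* Define $\mathcal X$ in the same way from $P$. By condition 1 and the margin, $\mathcal X$ and $\tilde{\mathcal X}$ are chains of equal length, either two or four. If the length is four, both contain $\frac12\mathbf 1$.

Let $x=\mathbf x_l(y,s)$. We may assume $x\notin\tilde{\mathcal X}$, so $\tilde{\mathcal X}\setminus\mathcal X$ has between one and three points.

*A test on block $l$.* Call a coordinate $j$ *bad* for $q\in\tilde{\mathcal X}\setminus\mathcal X$ if $|q_j-x_j|<\Delta/2$. Each coordinate is bad for at most one point. Let $q^*$ be a point with the most bad coordinates. Each of the others then has at least three coordinates that are not bad for it.

We assign distinct coordinates to the points of $(\mathcal X\cup\tilde{\mathcal X})\setminus\{x\}$ in the following order.

- The point $q^*$ receives a coordinate where $|q^*_j-x_j|$ is largest.
- Each of the at most two other points of $\tilde{\mathcal X}\setminus\mathcal X$ receives an unused coordinate that is not bad for it.
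- Each of the at most three points of $\mathcal X\setminus\{x\}$ receives any unused coordinate.

Let $g_l=\prod_q(v_{j(q)}-q_{j(q)})$, where $j(q)$ is the coordinate assigned to $q$. Its mean vanishes at every point of $(\mathcal X\cup\tilde{\mathcal X})\setminus\{x\}$. At $x$ its mean has absolute value at least $(\Delta/2)^5\|x-q^*\|_\infty$.

*Tests on the blocks in $T$.* For $t\in T$, number four detectors of $J_t$ as $1,\dots,4$. Since $x_3(y,0)$ and $x_3(y,1)$ differ by at least $\Delta$, some $\zeta_t\in\{0,1\}$ has $|x_3(y,\zeta_t)-\tilde b_3|\ge\Delta/2$. Put
$$g_t=(v_1-\tfrac12)(v_2-b_2)(v_3-\tilde b_3)\big(v_4-x_4(y,1-\zeta_t)\big).$$
Under either model, its conditional mean is zero for every class $y'$ with $t\notin N(y')$. For class $y$ under $P$, its mean is zero if $z_t\ne\zeta_t$. If $z_t=\zeta_t$, it has absolute value at least $(\Delta/2)^4$.

*Combining the tests.* Let $g=g_l\prod_{t\in T}g_t$ and consider $\sum_vg(v)f_{\mathcal U}(v)$. Classes in $\mathcal U\setminus\mathcal C$ contribute zero under both models. Classes in $\mathcal C$ contribute zero under $\tilde P$, because of $g_l$. Under $P$, conditions 1 and 2 show that $(y,s)$ is the only pair in $\mathcal C\times\{0,1\}$ whose point is $x$.

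So only the event $\{Y=y,\ Z_T=\zeta,\ Z_l=s\}$ contributes. It has probability at least $\rho$, and the conditional mean of $g$ is constant on it. Hence
$$\rho\,(\Delta/2)^{4d+5}\|x-q^*\|_\infty\le\Big|\sum_vg(v)f_{\mathcal U}(v)\Big|\le\sqrt2\,\|f_{\mathcal U}\|_Q .\qquad∎$$

### D.3 Main Argument

We first recover the accuracies $b_j$. We then remove the classes one at a time, starting from the maximal neighborhoods.

**Step 1: Accuracies.** Fix $l$, and choose $y$ so that $T=N(y)\setminus\{l\}$ is maximal under inclusion. Take $\mathcal U=\mathcal Y$. Every class in $\mathcal C$ then has neighborhood $T$ or $T\cup\{l\}$. Since the neighborhoods are distinct, Lemma 2 applies to each class in $\mathcal C$, with the same $T$ and $\mathcal C$.

Lemma 1 now gives $\|\mathbf x_l(y,s)-\tilde{\mathbf x}_l(y,s)\|_\infty\lesssim\epsilon$ for $s=0,1$. We have $\beta_{jl}=\sigma^{-1}(x_j(y,1))-\sigma^{-1}(x_j(y,0))$, and $\sigma^{-1}$ is $(2/\Delta)$-Lipschitz on $[\frac12,1-\Delta]$. Therefore, for every detector in the blocks,
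$$|b_j-\tilde b_j|\lesssim\epsilon.\tag{4}$$

**Step 2: Firing probabilities of one class.** Now fix any $y\in\mathcal Y$. Let $\mathcal U$ consist of the classes whose neighborhood does not strictly contain $N(y)$, and put
$$\epsilon_y=\epsilon+\sum_{y':\,N(y')\supsetneq N(y)}\|\nu_{y'}-\tilde\nu_{y'}\|_Q .$$
Then $\|f_{\mathcal U}\|_Q\le\epsilon_y$. Also, $y$ is the only class in $\mathcal U$ whose neighborhood contains $N(y)$. So Lemma 2 applies to $y$ and each $l\in N(y)$.

Together with (4), it places every point of the chain $\big(\frac12\mathbf 1,\ \mathbf x_l(y,0),\ \mathbf b_l,\ \mathbf x_l(y,1)\big)$ at distance $\lesssim\epsilon_y$ from a point of the corresponding chain of $\tilde P$. Lemma 1 yields
$$|x_j(y,s)-\tilde x_j(y,s)|\lesssim\epsilon_y .\tag{5}$$
On blocks outside $N(y)$, the same bound follows from (4).

**Step 3: A bounded operator that isolates class $y$.** Choose three detectors $t_1,t_2,t_3$ from $J_t$ for each $t\in N(y)$. Let $J$ be the set of chosen detectors, so $|J|\le3d$. For $\zeta\in\{0,1\}^{N(y)}$, let $u_\zeta$ be the law of $V_J$ under $P$ given $Y=y$ and $Z_{N(y)}=\zeta$. Define
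$$g_\zeta(v_J)=c_\zeta^{-1}\prod_{t\in N(y)}(v_{t_1}-\tfrac12)(v_{t_2}-b_{t_2})\big(v_{t_3}-x_{t_3}(y,1-\zeta_t)\big),$$
where $c_\zeta$ makes the mean under $u_\zeta$ equal to one. The margin gives $|c_\zeta|\ge\Delta^{3d}$.

The mean of $g_\zeta$ under $u_{\zeta'}$ is zero for $\zeta'\ne\zeta$. Under $P$, its conditional mean is also zero for every class whose neighborhood omits some $t\in N(y)$. So the operator
$$(\Pi f)(v)=\sum_\zeta u_\zeta(v_J)\sum_{v'_J}g_\zeta(v'_J)\,f(v'_J,v_{-J})$$
satisfies
$$\Pi\nu_y=\nu_y,\qquad\Pi\nu_{y'}=0\quad\text{for }y'\in\mathcal U\setminus\{y\}.\tag{6}$$
For $y=0$ we have $\mathcal U=\{0\}$, and $\Pi$ is the identity.

To bound $\Pi$, let $Q(v_{-J})$ be the sum of $Q$ over the coordinates in $J$. Each value of a detector has conditional probability at least $\Delta$, so $Q(v)\ge\Delta^{3d}Q(v_{-J})$. By Cauchy–Schwarz,
$$\Big(\sum_{v'_J}g_\zeta(v'_J)f(v'_J,v_{-J})\Big)^2\le\Delta^{-6d}\,Q(v_{-J})\sum_{v'_J}\frac{f(v'_J,v_{-J})^2}{Q(v'_J,v_{-J})}.$$
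Multiply by $u_\zeta(v_J)^2/Q(v)$ and sum over $v$. The triangle inequality over $\zeta$ then gives
$$\|\Pi f\|_Q\le2^d\Delta^{-9d/2}\|f\|_Q\lesssim\|f\|_Q .\tag{7}$$

**Step 4: Removing class $y$.** We modify $\tilde P$ so that (6) holds for it as well. For each $j\in J\cap J_t$, replace $\tilde x_j(y',\cdot)$ by $x_j(y',\cdot)$ whenever $y'=y$ or $t\notin N(y')$. Leave everything else unchanged, including the law of $(Y,Z)$. Call the resulting class measures $\nu'_{y'}$. They satisfy (6), because its derivation used only these firing probabilities.

The probability of each $(y',z,v)$ is multiplied by at most $3d$ ratios. Each ratio is at most $1/\Delta$, and it differs from one by $\lesssim\epsilon_y$, by (4) and (5). Telescoping the product gives $|\nu'_{y'}-\tilde\nu_{y'}|\lesssim\epsilon_y\tilde\nu_{y'}$ pointwise. Since $\|\tilde\nu_{y'}\|_Q\le1$, we get $\|\nu'_{y'}-\tilde\nu_{y'}\|_Q\lesssim\epsilon_y$.

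By (6),
$$\nu_y-\nu'_y=\Pi\Big(f_{\mathcal U}+\sum_{y'\in\mathcal U}(\tilde\nu_{y'}-\nu'_{y'})\Big).$$
With (7), this gives $\|\nu_y-\tilde\nu_y\|_Q\lesssim\epsilon_y$.

Apply this bound by downward induction on the neighborhoods. There are at most $r$ levels, and the sum defining $\epsilon_y$ has at most $k\le\Lambda$ terms. With (5), we obtain an absolute constant $C'$ such that
$$\sum_y\|\nu_y-\tilde\nu_y\|_Q+\max_{j,y,s}|x_j(y,s)-\tilde x_j(y,s)|\le\Lambda^{C'r}\epsilon .\tag{8}$$

**Step 5: Posteriors and moments.** For positive vectors $a$ and $\tilde a$,
$$\Big\|\frac a{\|a\|_1}-\frac{\tilde a}{\|\tilde a\|_1}\Big\|_1\le\frac{2\|a-\tilde a\|_1}{\max(\|a\|_1,\|\tilde a\|_1)} .$$
Apply this to $(\nu_y(v))_y$ and $(\tilde\nu_y(v))_y$, and use $\max(P_V,\tilde P_V)\ge Q/2$. This gives $\mathrm{err}(P,\tilde P)\le\sqrt8\sum_y\|\nu_y-\tilde\nu_y\|_Q$. The first claim follows from (8).

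For the second claim, let $\phi$ be a coordinate of $\Phi$. It involves at most one vote and at most two indicators $Z_l$, and it is affine in each indicator. Replace each such $Z_l$ by
$$\frac{V_i-x_i(Y,0)}{x_i(Y,1)-x_i(Y,0)},$$
where $i\in J_l$ does not occur in $\phi$. Call the resulting function $F(Y,V)$. By conditional independence, $\mathbb E_P\phi=\mathbb E_PF$.

Define $\tilde F$ from $\tilde P$ using the same detectors. The denominators are at least $\Delta$, so $|F|\lesssim1$ and $|F-\tilde F|\lesssim\max|x_j(y,s)-\tilde x_j(y,s)|$. Hence
$$|\mathbb E_P\phi-\mathbb E_{\tilde P}\phi|\le\sqrt2\,\|F\|_\infty\sum_y\|\nu_y-\tilde\nu_y\|_Q+\|F-\tilde F\|_\infty ,$$
and (8) completes the proof. ∎

## E Proofs of Theorems 1 and 4

### E.1 A Rate for the Likelihood Estimator

Let $p_\Theta$ be the law of $V$, let $p^*=p_{\Theta^*}$, and let $\bar p_\Theta=(p_\Theta+p^*)/2$. A *bracket of width $u$* is the set of functions lying between two functions at $\ell_2$ distance at most $u$.

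We use the following case of Theorem 7.4 of van de Geer (2000). Let $A\ge2$. Suppose that for all $0<u\le t\le2$, the set $\{\sqrt{\bar p_\Theta}:\Theta\in K,\ \mathrm{Hel}(\bar p_\Theta,p^*)\le t\}$ is covered by $(At/u)^M$ brackets of width $u$. The entropy integral is then $O(t\sqrt{M\log A})$, and for an absolute constant $C$,
$$\Pr\big(\mathrm{Hel}(p_{\hat\Theta},p^*)>t\big)\le Ce^{-mt^2/C}\qquad\text{whenever }mt^2\ge CM\log A.\tag{9}$$

**Lemma 3.** *Suppose $\|\Theta-\Theta^*\|\le\kappa\,\mathrm{Hel}(p_\Theta,p^*)$ on $K$, with $\kappa\ge1$. Then (9) holds with $A=17M\kappa$. In particular, for an absolute constant $C$,*
$$\mathbb E\,\mathrm{Hel}(p_{\hat\Theta},p^*)^2\le\frac{CM\log(17M\kappa)}m .$$

*Proof.* Pointwise, $|\sqrt{p_\Theta}-\sqrt{p^*}|\le4|\sqrt{\bar p_\Theta}-\sqrt{p^*}|$. So the parameters in question lie within $4\kappa t$ of $\Theta^*$. Cover them by at most $(17M\kappa t/u)^M$ cubes of side $u/(2M)$.

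If $\Theta$ and $\Theta'$ share a cube, then (3) puts $\sqrt{\bar p_\Theta}$ between $e^{-u/4}\sqrt{\bar p_{\Theta'}}$ and $e^{u/4}\sqrt{\bar p_{\Theta'}}$. This bracket has width $2\sinh(u/4)\le u$. Integrating (9) gives the last claim. ∎

### E.2 Proof of Theorem 1

**(a)** With $\delta=\Theta-\Theta^*$, we have
$$\mathrm{Hel}(p_\Theta,p^*)^2=\tfrac14\delta^\top I(\Theta^*)\delta+o(\|\delta\|^2).$$
Outside any neighborhood of $\Theta^*$, the Hellinger distance is bounded below on $K$, by regularity and compactness. So Lemma 3 applies with a finite $\kappa$, and $\mathbb E\|\hat\Theta-\Theta^*\|^2=O(1/m)$. By (3), $\mathrm{err}(P_{\Theta^*},P_\Theta)\le\|\delta\|_1$, so $\varepsilon_m^2=O(1/m)$.

Now let $\Theta^*$ be interior. The estimator is consistent, the model is smooth and positive on a finite set, and $I(\Theta^*)$ is nonsingular. Hence $\sqrt m(\hat\Theta-\Theta^*)$ converges in law to $\mathcal N(0,I(\Theta^*)^{-1})$ (van der Vaart, 1998, Theorem 5.39). The tail bound (9) makes $m\|\hat\Theta-\Theta^*\|^2$ uniformly integrable, which gives the limit.

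**(b)** Condition on the training run. Let $\mathcal E=\ell(\hat W)-\ell(W^*)$, and let $\hat\chi$ be the quantity inside the expectation in (A3). Put
$$g=h_{\hat W}-h_{W^*},\qquad D=P_{\hat\Theta}(Y=\cdot\mid V)-P_{\Theta^*}(Y=\cdot\mid V).$$
By (A1), $\ell=\ell_{\Theta^*}$. Thus $\ell(W)-\ell_{\hat\Theta}(W)=\mathbb E_X\langle D,h_W\rangle$, and
$$\mathcal E\le\hat\chi+\mathbb E_X\langle D,g\rangle.\tag{10}$$
Since $\|g\|_\infty\le2H$, taking expectations gives the first bound.

For the second bound, consider the risk along the segment $h_{W^*}+tg$, $0\le t\le1$. Under either hypothesis its derivative at $t=0$ is nonnegative. Its second derivative is the expected variance of the entries of $g$ under the softmax probabilities. Each of these probabilities is at least $e^{-2H}/(k+1)$.

Let $g_0$ be $g$ minus the average of its entries, and let $B=2(k+1)e^{2H}$. Taylor's formula gives $\mathbb E_X\|g_0\|_2^2\le B\mathcal E$. The entries of $D$ sum to zero, so with $\mathrm{err}=\mathrm{err}(P_{\Theta^*},P_{\hat\Theta})$,
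$$\mathbb E_X\langle D,g\rangle=\mathbb E_X\langle D,g_0\rangle\le\mathrm{err}\sqrt{B\mathcal E}\le\tfrac12\mathcal E+\tfrac12B\,\mathrm{err}^2 .$$
By (10), $\mathcal E\le2\hat\chi+B\,\mathrm{err}^2$. Taking expectations finishes the proof. ∎

### E.3 Proof of Theorem 4

**Upper bounds.** The Jacobian of $\Theta\mapsto\mathbb E_\Theta\Phi$ is $\mathrm{Cov}_\Theta(\Phi)$, and $K$ is convex. Hence
$$\langle\mathbb E_\Theta\Phi-\mathbb E_{\Theta^*}\Phi,\ \Theta-\Theta^*\rangle\ge\lambda\|\Theta-\Theta^*\|^2 .$$
By the second claim of Theorem 3, Lemma 3 applies with $\kappa=\sqrt M\,\Gamma/\lambda$. Since $\lambda\le1/4$, we have $\kappa\ge1$ and $\log(17M\kappa)=O(L)$. So $\mathbb E\,\mathrm{Hel}(p_{\hat\Theta},p^*)^2\le CML/m$. Multiplying by $\Gamma^2$ and by $\kappa^2$ gives the two bounds.

**Lower bounds.** Fix an interior point $\Theta$ of $K$, an unseen label $y$, a label $l\in N(y)$ and a detector $j\in J_l$. We construct a path $\Theta_t$ with $\Theta_0=\Theta$ and the following properties, for some $c>0$ and $s\in\{1,2\}$.

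1. The law of $V$ changes by $O(t^s)$.
2. The weight $\alpha_{yjl}$ changes by $ct$. So do the posterior log odds of $y$ against class $0$, at every $v$ with $v_j=1$.

All probabilities are bounded below on $K$. So property 1 gives a Kullback–Leibler divergence of $O(t^{2s})$. Property 2 separates the two parameters, and the two posteriors, by $\Omega(t)$.

Take $t=c'm^{-1/(2s)}$ with $c'$ small. The two laws of the sample are then within total variation distance $1/2$. By Le Cam's two-point argument, every estimator has risk $\Omega(t^2)=\Omega(m^{-1/s})$ at one of the two parameters, for either loss.

For (a), increase $\alpha_{yjl}$ by $t$. This gives $s=1$.

For (b), let $N(y)=N(y')$ with $y\neq y'$. Choose $\Theta$ so that $y$ and $y'$ have the same weights $\alpha$ and $\theta$. By (2), $\nu_{y'}=c\,\nu_y$ for a constant $c>0$. Increase $\alpha_{yjl}$ by $ct$ and decrease $\alpha_{y'jl}$ by $t$. Before renormalization, the probability of $v$ changes by
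$$\big(e^{ct}-1+c(e^{-t}-1)\big)\,\nu_y(v)\,\mathbb 1\{v_j=1\}=O(t^2).$$
This gives $s=2$. ∎

## F Examples and Illustrations

**Example 1 (Three ILFs per label do not suffice in Theorem 2).** Take one seen label with three detectors. Let it subsume one unseen label and overlap a second. The graph is consistent, the ILFs are informative, and the rows differ. But $M=6+3+2=11$, while the law of $V$ has seven degrees of freedom. So $I(\Theta)$ is singular everywhere, and no parameter is regular.

The next two examples concern detector models. Their classes are the vectors $u\in\{0,1\}^d$, with $N(u)=\{l:u_l=1\}$.

**Example 2 (Six detectors and an order convention are needed in Theorem 3).** Let $d=2$, with five identical detectors per label. Let $(u_1,Z_1)$ be independent of $(u_2,Z_2)$, and let the two models agree on everything concerning label 2.

On block 1 take $(\alpha,\beta)=(2,4)$ and $(\tilde\alpha,\tilde\beta)=(3,5)$. Let $p_1<\dots<p_7$ be the values of $\sigma$ at $0,2,3,4,5,6,8$. The four states of $(u_1,Z_1)$ have firing probabilities $p_1,p_2,p_4,p_6$ under $P$, and $p_1,p_3,p_5,p_7$ under $\tilde P$.

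The divided difference coefficients $c_i=\prod_{i'\ne i}(p_i-p_{i'})^{-1}$ alternate in sign. They satisfy $\sum_ic_ip_i^a=0$ for $0\le a\le5$. Give the four states masses proportional to
$$(1,\ |c_2|,\ |c_4|,\ |c_6|)\ \text{ under }P,\qquad(1+|c_1|,\ |c_3|,\ |c_5|,\ |c_7|)\ \text{ under }\tilde P .$$
The firing probability then has the same first five moments in both models, so $\mathrm{Hel}(P,\tilde P)=0$.

On the event $u_1=0$, the firing probability is supported on $\{p_1,p_4\}$ in one model and on $\{p_1,p_5\}$ in the other. Moments of orders $0,1,2$ distinguish these measures. So the joint laws of $(Y,V)$ differ, and $\mathrm{err}(P,\tilde P)>0$.

If the order of $\alpha$ and $\beta$ were free, we could instead exchange $u_1$ with $Z_1$, and $\alpha$ with $\beta$, on block 1. This preserves the law of $V$ however many detectors are added. It changes the posterior, by the same comparison of supports.

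**Example 3 (The exponent must grow with $d$).** Let $d\ge2$, with six detectors per label. Let $Z$ be uniform and independent of $Y$. Take $\alpha=t$ and $\beta=2t$ for small $t$, so that the margin $\Delta$ is of order $t$. Let $P$ and $\tilde P$ have the class probabilities $2^{-d}(1\pm\frac12(-1)^{|u|})$. Then $\rho\ge4^{-d}/2$.

Let $q_s$ be the law of block $l$ given $u_l=s$. We have
$$P_V-\tilde P_V=2^{-d}(q_0-q_1)^{\otimes d},\qquad P_V+\tilde P_V=2^{1-d}(q_0+q_1)^{\otimes d}.$$
The entries of $q_0-q_1$ are $O(t)$, and those of $q_0+q_1$ are bounded below. So $\mathrm{Hel}(P,\tilde P)\le(C\Delta)^d$ for an absolute constant $C$.

The class marginals are at $\ell_1$ distance one. Hence, for small $t$,
$$\mathrm{err}(P,\tilde P)\ge1-\|P_V-\tilde P_V\|_1\ge\tfrac12 .$$
Any valid constant in Theorem 3 is therefore at least $\frac12(C\Delta)^{-d}$ for these models.
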